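# Explicit Evidence Systems for the Modal μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A realization theorem turns valid modal formulae into theorems about explicit evidence. We prove such a theorem for the full modal μ-calculus, with arbitrary alternation of fixed points and finitely many agents, each of type K, T, K4 or S4. The realizing logic is a finitary Hilbert system in negation normal form, with the maximal constant specification. It adds fixed point equations, two axiom schemes for them, and one operation on terms to the common knowledge evidence of Bucheli, Kuznets and Studer. The realizations are normal, and one term per agent serves for all positive occurrences of that agent's modality. We prove soundness for a Fitting-style semantics and deduce that the evidence remains informative: a formula provably justified by a term has a derivation whose number of lines is linear in the size of the term. Eventual common knowledge serves as an illustration.

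## 1 Introduction

In *justification logic* the modal statement $\Box A$ is replaced by $[t]A$, where the term $t$ records the evidence for $A$. The two languages are connected by *realization theorems*, the first of which is due to Artemov [1]: the modalities in any theorem of S4 can be replaced by terms so as to give a theorem of the Logic of Proofs. The replacement can be made *normal*, meaning that negative occurrences of $\Box$ receive distinct variables.

*Common knowledge* is a greatest fixed point, so finite evidence for it must encode an induction. Bucheli, Kuznets and Studer [4] introduced terms that do this, and they raised the problem of realization. Behind that problem lies a general question: does every valid statement about inductively and coinductively defined knowledge have a finite explicit form? The natural setting for this question is Kozen's *modal μ-calculus* [11]. It expresses common knowledge, dynamic logic and CTL. It also expresses notions such as eventual common knowledge [9], which are not the conjunctions of their finite approximations.

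We give a positive answer. We define a logic $\mathsf J^\mu_h$ in which common knowledge evidence for an induction step can be used with any fixed point. Our main result, Theorem 19, says that *for agents of types K, T, K4 and S4, a formula of the μ-calculus is valid if and only if it has a normal realization provable in $\mathsf J^\mu_h$.*

The closest earlier result is Shamkanov's normal realization theorem for the logic $\mathsf K^+$ of transitive closure [12], which has one fixed point connective and is treated by cyclic proofs. Artemov [2] realized a form of common knowledge without an induction principle. Ghari [7] added Kozen's closure axiom and induction rule to the basic justification logic and proved the result consistent. His induction rule is not recorded in the terms, and our system differs from his. We know of no earlier realization theorem for the μ-calculus.

The difficulty is that reasoning under a justification enlarges the term, whereas an induction step must reproduce its hypothesis exactly. In Walukiewicz's completeness proof for the μ-calculus [15] (see also [5, 14]), the induction hypothesis is an automaton, and the induction step merges several of its runs into one. Merging multiplies evidence, so it seems that a term would have to contain itself.

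We follow Walukiewicz's plan of proving that each formula implies a disjunctive automaton [10], but we do not use his theorem. The new ingredient is the induction hypothesis in Lemma 16. Its transitions are words of bounded length, and longer words carry larger terms. Merging concatenates words, which pays for the growth of the evidence. When there is nothing to merge, a reset of the automaton's memory ends the argument without passing under a justification.

Sections 2 and 3 present the logic and its basic properties. Section 4 proves soundness and bounds what a term can justify. Section 5 shows how to carry out certain cyclic arguments at a bounded cost in evidence, and Sect. 6 applies this to automata. The realization theorem is proved in Sect. 7 and illustrated in Sect. 8.

## 2 Syntax

There are $h\ge1$ agents. Each is declared *reflexive* or not and *transitive* or not, which gives the four types K, T, K4 and S4. As in [4], $i$ ranges over agents, $*$ over agents and $\mathsf C$ (common knowledge), and $\circledast$ over agents, $\mathsf C$ and $\mathsf E$ (mutual knowledge).

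The sets $\mathrm{Tm}_\circledast$ of *terms* are generated from countably many constants and proof variables of each sort as follows:

1. $t+s,\ t\cdot s\in\mathrm{Tm}_*$ for $t,s\in\mathrm{Tm}_*$, and $!t\in\mathrm{Tm}_i$ for $t\in\mathrm{Tm}_i$;
2. $(t_1,\dots,t_h)\in\mathrm{Tm}_{\mathsf E}$ for $t_i\in\mathrm{Tm}_i$, and $\pi_it\in\mathrm{Tm}_i$ for $t\in\mathrm{Tm}_{\mathsf E}$;
3. $\mathsf{ccl}_1(t),\mathsf{ccl}_2(t)\in\mathrm{Tm}_{\mathsf E}$ and $\mathsf{ind}(t,s)\in\mathrm{Tm}_{\mathsf C}$ for $t\in\mathrm{Tm}_{\mathsf C}$ and $s\in\mathrm{Tm}_{\mathsf E}$;
4. $\mathsf{tr}(u,s)\in\mathrm{Tm}_i$ for $u\in\mathrm{Tm}_{\mathsf C}$ and $s\in\mathrm{Tm}_i$.

Only the last operation is new. It *transports* the evidence $s$ along an induction whose step is justified by $u$. We abbreviate $\pi_i\mathsf{ccl}_1(u)$ to ${\downarrow_i}u$.

Fixed points are written as systems of equations. *Formulae* $A$, *forms* $F$ and *systems* $\mathbb S$ are defined simultaneously:

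$$A::=\top\mid\bot\mid P\mid\bar P\mid A\wedge A\mid A\vee A\mid[t]_\circledast A\mid\langle t\rangle_\circledast A\mid\mathbb S.X,$$

$$F::=A\mid X\mid F\wedge F\mid F\vee F\mid[t]_iF\mid\langle t\rangle_iF.$$

Terms must have the sort indicated by the subscript. A system has a finite set of *variables*. It gives each variable $X$ a form $F_X$ over this set, a *type* μ or ν, and a *rank* in $\mathbb N$. Variables of equal rank have equal type, and higher rank means outer fixed point. The formula $\mathbb S.X$ denotes the $X$-component of the solution and has no free variables. We write $F\theta$ for the result of substituting formulae $\theta(X)$ for the variables of $F$, and $F[\mathbb S]$ when $\theta(X)=\mathbb S.X$.

*Negation* is the involution $A\mapsto\bar A$ that exchanges $\top$ and $\bot$, $P$ and $\bar P$, $\wedge$ and $\vee$, $[t]$ and $\langle t\rangle$, and μ and ν throughout. It leaves variables and ranks unchanged. Thus $\overline{\mathbb S.X}=\bar{\mathbb S}.X$. We read $A\to B$ as $\bar A\vee B$.

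To state induction, we need to say how evidence changes. The *summands* of a term are the term itself and, if it is $s+s'$, the summands of $s$ and $s'$. For $u\in\mathrm{Tm}_{\mathsf C}$, let $\lhd_u$ be the least relation on forms such that:

- $A\lhd_uA$ and $X\lhd_uX$ for formulae $A$ and variables $X$;
- $\lhd_u$ is compatible with $\wedge$ and $\vee$;
- if $F\lhd_uF'$ and $\mathsf{tr}(u,s)$ is a summand of $s'$, then $[s]_iF\lhd_u[s']_iF'$ and $\langle s'\rangle_iF\lhd_u\langle s\rangle_iF'$.

Let $X$ be a μ-variable of $\mathbb S$ and $B$ a formula. For each $Y$ of rank at most that of $X$, choose $F'_Y$ with $F_Y\lhd_uF'_Y$. The *step system* $\mathbb S'$ has the variables, types and ranks of $\mathbb S$, and it gives $Y$ the form

$$\begin{cases}\mathbb S.X\wedge B&\text{if }Y=X,\\ \mathbb S.Y\wedge F'_Y&\text{if }Y\ne X\text{ and }\operatorname{rank}Y\le\operatorname{rank}X,\\ \mathbb S.Y&\text{otherwise.}\end{cases}$$

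So $\mathbb S'$ recomputes the inner fixed points under the induction hypothesis $B$. The conjuncts $\mathbb S.Y$ for inner variables would be redundant in modal logic, by monotonicity. Here they retain the original evidence.

**Axioms of $\mathsf J^\mu_h$:**

1. all propositional tautologies
2. $[t]_*(A\to B)\to([s]_*A\to[t\cdot s]_*B)$ (application)
3. $[t]_*A\to[t+s]_*A$, $\ [s]_*A\to[t+s]_*A$ (sum)
4. $[t]_*A\to A$, if $*$ is $\mathsf C$ or a reflexive agent (reflexivity)
5. $[t]_iA\to[!t]_i[t]_iA$, if $i$ is transitive (inspection)
6. $\bigwedge_i[t_i]_iA\to[(t_1,\dots,t_h)]_{\mathsf E}A$, $\ [t]_{\mathsf E}A\to[\pi_it]_iA$ (tupling, projection)
7. $[t]_{\mathsf C}A\to[\mathsf{ccl}_1(t)]_{\mathsf E}A$, $\ [t]_{\mathsf C}A\to[\mathsf{ccl}_2(t)]_{\mathsf E}[t]_{\mathsf C}A$ (co-closure)
8. $A\wedge[t]_{\mathsf C}(A\to[s]_{\mathsf E}A)\to[\mathsf{ind}(t,s)]_{\mathsf C}A$ ($\mathsf C$-induction)
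9. $\mathbb S.X\leftrightarrow F_X[\mathbb S]$ (fixed point)
10. $[u]_{\mathsf C}(F'_X[\mathbb S']\to B)\to(G[\mathbb S]\to G'[\mathbb S'])$, where $\mathbb S'$ is as above and $G\lhd_uG'$ are forms over its variables (μ-induction)

When all agents have type S4, Axioms 1–8 are those of [4], together with $\mathsf C$-reflexivity, which is derivable there. For $G=G'=X$, the conclusion of Axiom 10 yields $\mathbb S.X\to B$. For a single equation, this is an explicit version of the usual principle that $F(\mu X.F\wedge B)\to B$ entails $\mu X.F\to B$. The instances with modal $G$ say what $\mathsf{tr}(u,s)$ is evidence for.

The rules are modus ponens and axiom necessitation. The latter gives $[c]_{\mathsf C}A$ for every axiom $A$ and every $\mathsf C$-constant $c$. This is the *maximal constant specification*, the default choice in [4]. Derivability is denoted by $\vdash$.

## 3 Basic Properties

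The first two lemmas are proved as in [1, 4].

**Lemma 1 (Substitution).** *Theorems remain theorems when a proof variable is replaced by a term of the same sort.*

*Proof.* Substitution commutes with negation and preserves summands. Hence it preserves axioms and rules. ∎

**Lemma 2 (Constructive necessitation).** *If $\vdash A$, then $\vdash[g]_{\mathsf C}A$ for some ground term $g$.*

*Proof.* Use induction on the derivation. An axiom is justified by a constant $c$. A conclusion $[c]_{\mathsf C}A$ of axiom necessitation is justified by $\mathsf{ind}(c,\mathsf{ccl}_2(c))$, since $c$ justifies co-closure. For modus ponens, use application. ∎

Fix a proof variable $z$ of sort $\mathsf C$. Let $\vdash_z$ denote derivability with the additional rule "from $A$ infer $[z]_{\mathsf C}A$", where $A$ may contain $z$. Artemov's device of provisional variables [1] eliminates this rule.

**Lemma 3.** *If $\vdash_zA$, then $\vdash A(z/g)$ for some ground term $g$.*

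*Proof.* Suppose the new rule is used $m$ times. For $m=0$, apply Lemma 1. Otherwise take fresh proof variables $z_1,\dots,z_m$. We find ground terms $g_1,\dots,g_m$ such that the substitution

$$\rho_j:\ z\mapsto g_1+\dots+g_j+z_{j+1}+\dots+z_m$$

turns all lines before the $(j+1)$st use of the rule into theorems. For $j=m$ this means all lines.

The case $j=0$ is Lemma 1. Given $\rho_j$, let $D$ be the premise of the next use. Lemma 2 gives $g_{j+1}$ with $\vdash[g_{j+1}]_{\mathsf C}D\rho_j$. Substitute $g_{j+1}$ for $z_{j+1}$ here and in the earlier lines. The sum axiom then gives $([z]_{\mathsf C}D)\rho_{j+1}$. The following lines, up to the next use of the rule, are obtained by the original axioms and rules. ∎

**Remark 4.** Evidence for common knowledge agrees with evidence for its defining fixed point. Let $\mathbb S$ consist of $X=_\nu A\wedge\bigwedge_i[s_i]_iX$. The fixed point and tupling axioms give $\mathbb S.X\to[(s_1,\dots,s_h)]_{\mathsf E}\mathbb S.X$. By Lemma 2, $\mathsf C$-induction and application, $\vdash\mathbb S.X\to[t]_{\mathsf C}A$ for some $t$.

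Conversely, let $t$ and $A$ be given, without $z$. Put $r_i={\downarrow_i}z\cdot\pi_i\mathsf{ccl}_2(t)$ and $s_i=\mathsf{tr}(z,r_i)$. Apply μ-induction to $\bar{\mathbb S}$ with $B=\overline{[t]_{\mathsf C}A}$ and $F'_X=\bar A\vee\bigvee_i\langle r_i\rangle_iX$. This gives $\vdash_z[t]_{\mathsf C}A\to\mathbb S.X$, and Lemma 3 removes $z$.

## 4 Soundness

We adapt the models of Fitting [6] and of [4].

**Definition 5.** A *Kripke model* has a nonempty set of worlds, a valuation, and relations $R_i$ that are reflexive or transitive whenever $i$ is. Let $R_{\mathsf E}=\bigcup_iR_i$, and let $R_{\mathsf C}$ be its reflexive transitive closure. An *evidence model* also assigns a set $\mathcal E_w(t)$ of formulae to each world and term, subject to the following conditions.

1. $\mathcal E_w(t)\subseteq\mathcal E_v(t)$ if $t\in\mathrm{Tm}_*$, $wR_*v$, and $*$ is $\mathsf C$ or a transitive agent.
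2. $\mathcal E_w(c)$ contains all axioms if $c$ is a $\mathsf C$-constant.
3. $\mathcal E_w(t)\cup\mathcal E_w(s)\subseteq\mathcal E_w(t+s)$. If $A\to B\in\mathcal E_w(t)$ and $A\in\mathcal E_w(s)$, then $B\in\mathcal E_w(t\cdot s)$.
4. If $A\in\mathcal E_w(t)$, then, as the sort of $t$ permits, $A\in\mathcal E_w(\pi_it)$, $A\in\mathcal E_w(\mathsf{ccl}_1(t))$, $[t]_{\mathsf C}A\in\mathcal E_w(\mathsf{ccl}_2(t))$ and, for transitive $i$, $[t]_iA\in\mathcal E_w(!t)$.
5. $\bigcap_i\mathcal E_w(t_i)\subseteq\mathcal E_w((t_1,\dots,t_h))$.
6. If $A\in\mathcal E_w(s)$ and $A\to[s]_{\mathsf E}A\in\mathcal E_w(t)$, then $A\in\mathcal E_w(\mathsf{ind}(t,s))$.
7. With the notation of Axiom 10, suppose that $F'_X[\mathbb S']\to B\in\mathcal E_w(u)$. If $G[\mathbb S]\in\mathcal E_w(s)$, then $G'[\mathbb S']\in\mathcal E_w(\mathsf{tr}(u,s))$. If $\overline{G'[\mathbb S']}\in\mathcal E_w(s)$, then $\overline{G[\mathbb S]}\in\mathcal E_w(\mathsf{tr}(u,s))$.

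An infinite sequence of variables of one system is a *μ-sequence* if the highest rank occurring infinitely often has type μ.

**Definition 6.** We write $w\Vdash A$ if Verifier wins the following game against Refuter from $(w,A)$.

- Literals, $\top$ and $\bot$ end the play in the usual way.
- Verifier chooses disjuncts and Refuter chooses conjuncts.
- $\mathbb S.X$ is replaced by $F_X[\mathbb S]$.
- At $(v,[t]_\circledast D)$, Verifier loses if $D\notin\mathcal E_v(t)$. Otherwise Refuter must move to some $(v',D)$ with $vR_\circledast v'$.
- At $(v,\langle t\rangle_\circledast D)$, Verifier wins if $\bar D\notin\mathcal E_v(t)$. Otherwise she must move to some $(v',D)$ with $vR_\circledast v'$.

A player who cannot move loses. A play leaves a system only for one of its subexpressions, so an infinite play eventually stays in one system. Verifier loses such a play exactly when the variables unfolded there form a μ-sequence.

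This is a parity game. Parity games are determined, and each player has a single positional strategy that wins from all of that player's winning positions [8]. In particular, negation behaves classically. Moreover, $w\Vdash[t]_\circledast D$ holds exactly when $D\in\mathcal E_w(t)$ and $D$ holds at all $R_\circledast$-successors of $w$.

**Theorem 7 (Soundness).** *Theorems of $\mathsf J^\mu_h$ hold at all worlds of all evidence models.*

*Proof.* Axioms 1–8 and the rules are checked as in [4], using Conditions 1–6. In the case of $\mathsf C$-induction, $A$ propagates along $R_{\mathsf E}$-paths by induction on their length. Axiom 9 is immediate.

For Axiom 10, suppose its antecedent holds at $w$. At every world of $W_0=\{v:wR_{\mathsf C}v\}$, the formula $F'_X[\mathbb S']\to B$ is true and Condition 7 applies. Fix a positional winning strategy for Verifier.

Suppose $v\in W_0$, $G\lhd_uG'$ and $v\Vdash G[\mathbb S]$. From $(v,G'[\mathbb S'])$, Verifier can imitate her play from $(v,G[\mathbb S])$. By Conditions 3 and 7, she passes the evidence test at each box. At a diamond she either wins at once or is supplied with a successor by the original play. If a formula common to both forms is reached, or if Refuter selects a conjunct $\mathbb S.Y$, the position is winning for her. An infinite imitation unfolds the same variables as the original play. Hence she wins, provided $B$ holds wherever the imitation arrives at $\mathbb S'.X$.

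It remains to show that $\mathbb S.X\to B$ holds throughout $W_0$. At a counterexample, $F_X[\mathbb S]$ is true and $F'_X[\mathbb S']$ is false. So the imitation from there can arrive at $\mathbb S'.X$ in another counterexample, while the original play unfolds no variable of higher rank than $X$. Repeating this gives a play that follows the winning strategy and unfolds a μ-sequence. This is a contradiction. ∎

A logic in which some term behaves like a normal modality would make realization trivial. The next result excludes this. Its first part is a test for logical omniscience in the style of [3].

**Corollary 8.**

1. *There is a constant $\kappa$, depending only on $h$, such that if $\vdash[t]_\circledast A$, then $A$ has a derivation of at most $\kappa|t|$ lines.*
2. *For distinct propositional variables $P,Q$, no term $t$ satisfies $\vdash[t]_\circledast(P\to Q)\wedge[t]_\circledast P\to[t]_\circledast Q$.*

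*Proof.* 1. Take one reflexive world with the least evidence function $\mathcal E$. By soundness, $A\in\mathcal E(t)$. We show by induction on $t$ that each $A\in\mathcal E(t)$ has a derivation of at most $\kappa|t|$ lines containing both $A$ and $[t]_\circledast A$. This is clear for constants. Each other condition that generates evidence uses at most one premise for each immediate subterm of $t$. Concatenate the derivations for these premises and add a bounded number of lines. For Condition 7, use Axiom 10 with $G\lhd_uG'$, and again with $[s]_iG\lhd_u[\mathsf{tr}(u,s)]_iG'$ or $\langle\mathsf{tr}(u,s)\rangle_iG\lhd_u\langle s\rangle_iG'$.

2. Make $P$ and $Q$ true at one reflexive world, and take the least evidence function with $P,\ P\to Q\in\mathcal E(t)$. It agrees with the previous one on proper subterms of $t$. So all other members of $\mathcal E(t)$ are theorems, and $Q$ is not among them. ∎

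## 5 Graded Reasoning

*Modal forms* are built from variables, *letters*, $\top$ and $\bot$ by $\wedge,\vee,\Box_i,\Diamond_i$. Letters are placeholders that occur only positively. A *scheme* $\mathbb A$ is defined like a system, but with modal forms.

Expressions $F[\mathbb A]$ are evaluated in Kripke models, with letters interpreted as sets of worlds, by the game above without evidence tests. This is the standard semantics of the μ-calculus [8], and we use the following description of it. Let $X$ have maximal rank, and let $\mathbb B$ arise from $\mathbb A$ by deleting the equation for $X$ and treating $X$ as a letter. Then $\|\mathbb A.X\|$ is the least or greatest fixed point, according to type, of $S\mapsto\|F_X[\mathbb B]\|_{X:=S}$. Moreover, $\|F[\mathbb A]\|=\|F[\mathbb B]\|_{X:=\|\mathbb A.X\|}$.

From now on, *provable* and *refutable* refer to $\vdash_z$ unless we write $\vdash$. Fix a number $N$ and finite sets $T^i_0\subseteq\mathrm{Tm}_i$ containing ${\downarrow_i}z$. Put $T^i_{n+1}=\{t^i_{n+1}\}$, where $t^i_{n+1}$ is the sum of all terms

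$$s,\qquad s\cdot s',\qquad !s,\qquad\mathsf{tr}(z,s)\qquad(s,s'\in T^i_n).$$

**Definition 9.** For $0\le e\le N$, a *box of grade $e$*, written $\Box^e_i$, is any $[s]_i$ with $s\in T^i_e$. A *diamond of grade $e$*, written $\Diamond^e_i$, is any $\langle s\rangle_i$ with $s\in T^i_{N-e}$. A *graded* form or system arises from a modal form or scheme by grading each modal occurrence and replacing letters by formulae, called their *values*. The underlying modal form or scheme is part of the data.

Modalities of higher grade are weaker, and negation changes grade $e$ to $N-e$. We write $\mathbb A^e\alpha$ and $F[\mathbb A]^e\alpha$ when all grades equal $e$, with $0<e<N$, and the values are given by $\alpha$. The form $F^{+d}$ is $F$ with all grades raised by $d$, provided they stay below $N$. Values are left unchanged. Note that $F\lhd_zF^{+1}$.

**Lemma 10 (Modal step).** *Let $A_0\wedge\dots\wedge A_m$ be refutable, where $m\ge0$. If $b<N$ and $a_j+b+m<N$ for $1\le j\le m$, then*

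$$\Diamond^b_iA_0\wedge\Box^{a_1}_iA_1\wedge\dots\wedge\Box^{a_m}_iA_m$$

*is refutable.*

*Proof.* The term ${\downarrow_i}z$ provably justifies $A_1\to(\dots\to(A_m\to\bar A_0))$. Let $a=\max(1,a_1,\dots,a_m)$. Given the boxes, $t^i_a$ justifies this implication and $A_1,\dots,A_m$. By application and sum, $t^i_{a+m}$ justifies $\bar A_0$. Since $a+m\le N-b$, this contradicts the diamond. ∎

We check the inequalities by the following calculation.

> **(Gap)** Let $c>2n+m$ and $c\le f\le N/2$. Take some modalities of grade at most $f-c$ and one of grade $N-f$, and raise each grade by at most $n$. Then all grades are below $N$, and any two add up to less than $N-m$. So the inequalities of Lemma 10 hold for any one diamond and at most $m$ boxes among them.

Next we treat cyclic arguments in which the formulae being traced never split. The idea goes back to Kozen's aconjunctive formulae [11] and Walukiewicz's thin refutations [15]. The decomposition of the graph is in the spirit of [13].

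**Definition 11.** A *token graph* is a finite directed graph with finitely many named *tokens* at each node. A token $j$ at $v$ sits at a variable $X_{v,j}$ of a graded system $\mathbb S_{v,j}$ and is either *active* or *resting*. A token present at both ends of an edge has the same system at both. Put $\Gamma_v=\bigwedge_j\mathbb S_{v,j}.X_{v,j}$.

A *refinement* of $\mathbb S$ is a substitution $\theta$ with $\vdash_z\theta(Y)\to\mathbb S.Y$ for all $Y$. The *exact* refinement is $Y\mapsto\mathbb S.Y$. Given refinements $\theta_j$ for the tokens at $v$ and a successor $v'$, let $\Gamma_{v'}\theta$ be $\Gamma_{v'}$ with the conjunct of each token $j$ already present at $v$ replaced by $\theta_j(X_{v',j})$.

The graph is *$n$-correct* if all its grades are below $N-n$ and the following conditions hold.

- **(Local)** For every node $v$, all refinements $\theta_j$ and all $0\le d_j\le n$: if $\Gamma_{v'}\theta$ is refutable for all successors $v'$, then so is
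$$\bigwedge_{j\text{ active}}F_{X_{v,j}}^{+d_j}\theta_j\ \wedge\bigwedge_{j\text{ resting}}\theta_j(X_{v,j}).$$
- **(Global)** On every infinite path some token is present from some point on, and the variables at which it is then active form an infinite μ-sequence.

In applications we only say which tokens continue along an edge and which are new. Names are drawn from a pool twice as large as the greatest number of tokens at a node. A new token takes a name not used at the source of the edge, and the naming is part of the node.

**Lemma 12 (Cyclic reasoning).** *In an $n$-correct token graph with at most $n$ nodes, every $\Gamma_v$ is refutable.*

*Proof.* We use induction on $n$. Since $\Gamma_{v'}\theta$ provably implies $\Gamma_{v'}$, deleting nodes with refutable $\Gamma_{v'}$ preserves correctness.

If some nonempty proper set of nodes is closed under successors, apply the induction hypothesis to it, delete it, and apply the hypothesis to the rest. For a single node without edges, use (Local) with exact refinements and $d_j=0$, followed by the fixed point axiom. We may therefore assume that the graph is strongly connected and has an edge.

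Apply (Global) to a path that visits every node infinitely often. We obtain a token $j$ present at all nodes, always in the same system $\mathbb S$. Among the variables at which it is active, one of maximal rank, say $X$, has type μ. Let $U$ be the set of nodes where $j$ is active at $X$. Let $\Delta_v$ be $\Gamma_v$ without the conjunct for $j$, and put

$$B=\bigwedge_{v\in U}\overline{\Delta_v}.$$

Let $\mathbb S'$ be the step system for $X$ and $B$ with $F'_Y=F_Y^{+1}$. It is graded, with $B$ and the formulae $\mathbb S.Y$ as values of new letters. Move $j$ into $\mathbb S'$ at all nodes, and call the resulting conjunctions $\Gamma'_v$.

For $v\in U$, the formula $\Gamma'_v$ is refutable because $\mathbb S'.X$ implies $B$. At the other nodes, (Local) holds with $n-1$ in place of $n$. Indeed, a refinement of $\mathbb S'$ refines $\mathbb S$. Also, if $j$ is active there at $Y$, then the new form of $Y$, raised by $d$, is $\mathbb S.Y\wedge F_Y^{+(d+1)}$. Deleting $U$ thus leaves an $(n-1)$-correct graph with at most $n-1$ nodes. Hence all $\Gamma'_v$ are refutable.

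Now apply (Local) in the original graph at $v\in U$. Take $\theta_j(Y)=\mathbb S'.Y$ and $d_j=1$, and take exact refinements with no raising for the other tokens. It follows that $F_X^{+1}[\mathbb S']\wedge\Delta_v$ is refutable. Therefore $\vdash_zF_X^{+1}[\mathbb S']\to B$. The rule for $z$ and μ-induction give $\mathbb S.Y\to\mathbb S'.Y$ for all $Y$. So each $\Gamma_v$ implies $\Gamma'_v$. ∎

Let $\mathbb S,\mathbb T$ be graded systems, and let $U$ be a set of variables with the same rank and type in both. A graded form $G'$ is a *weakening* of $G$ if all its variables lie in $U$ and it arises from $G$ by deleting conjuncts, changing grades, and replacing letters or variables by letters with provably weaker values. Here the value of a variable $Y$ is $\mathbb S.Y$.

**Lemma 13 (Weakening).** *Suppose that $G'$ is a weakening of $G$, and that the form of each $Y\in U$ in $\mathbb T$ is a weakening of its form in $\mathbb S$. Suppose that all grades in $\mathbb S,G$ are at most $e$, and all grades in $\mathbb T,G'$ lie between $e+2|U|+2$ and $N/2$, where $e+2|U|+2\le N/2$. Then $\vdash_zG[\mathbb S]\to G'[\mathbb T]$.*

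*Proof.* Suppose $\theta$ refines $\mathbb S$ and $\theta(Y)\wedge\theta'(Y)$ is refutable for all $Y\in U$. If $K'$ is a weakening of $K$ with the stated bounds on grades, and $d,d'\le|U|$, then

$$K^{+d}\theta\wedge(\overline{K'})^{+d'}\theta'\quad\text{is refutable.}\tag{1}$$

This follows by induction on $K$. The modal cases use Lemma 10 and (Gap) with $m=1$.

Take the complete graph on $U$, with loops. At node $Y$ put two active tokens at $Y$, one in $\mathbb S$ and one in $\bar{\mathbb T}$. Both continue along every edge. Statement (1) gives (Local), and (Global) holds because the tokens see equal ranks and opposite types. By Lemma 12, each $\mathbb S.Y\wedge\bar{\mathbb T}.Y$ is refutable. Now apply (1) to $G,G'$ with exact refinements. ∎

We say that a statement holds *for $e\ll e'$* if it holds whenever $1\le e$ and $e+k\le e'\le N/2$, for a suitable constant $k$. This constant may depend on the schemes and modal forms involved. It must not depend on $N$, on the sets $T^i_0$, or on the values of letters. By enlarging $k$, any fixed number of intermediate grades $e\ll e_1\ll\dots\ll e'$ can be inserted.

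## 6 Automata

**Definition 14.** A *move* is a modal form

$$\bigwedge\lambda\ \wedge\ \bigwedge_i\Big(\Box_i\beta_i\wedge\bigwedge_{q\in\delta_i}\Diamond_iq\Big),$$

where $\lambda$ is a set of letters, $\beta_i$ is a variable, and $\delta_i$ is a set of variables. An *automaton* is a scheme whose forms are finite, possibly empty, disjunctions of moves. Its variables are called *states*, and one of them is *initial*. When used as a formula, $\mathbb D^e\alpha$ means the component at the initial state.

A *tree* has edges labelled by agents and interprets letters as sets of nodes. We regard it as a Kripke model by closing each edge relation under reflexivity and transitivity as the agent's type requires. An automaton *accepts at* a node $w$ if it has a *run* from $w$. This is a labelling of the subtree at $w$ by states and moves of those states, starting with the initial state, such that:

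- (R1) each node satisfies the letters of its move;
- (R2) each $i$-child has a state in $\{\beta_i\}\cup\delta_i$ for its parent's move, and each state in $\delta_i$ labels some $i$-child;
- (R3) no infinite branch carries a μ-sequence.

An automaton $\mathbb D$ *covers* $\varphi=F[\mathbb A]$ if $\varphi$ holds wherever $\mathbb D$ accepts, and $\vdash_z\varphi^e\alpha\to\mathbb D^{e'}\alpha$ for $e\ll e'$ and all values $\alpha$.

We shall cover every expression. Fixed points require running several copies of automata at once, and we use one construction in two settings. Let $\Lambda$ be a finite set of letters.

- In the *ν-setting* we are given automata $\mathbb D_1,\dots,\mathbb D_r$ with disjoint state sets, over $\Lambda$ and further letters $Y_1,\dots,Y_r$. Let $q_0$ be the initial state of $\mathbb D_1$.
- In the *μ-setting* we are given an automaton $\mathbb D$ over $\Lambda$ and a further letter $Y$. No move of its initial state $q_0$ contains $Y$.

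**Offers.** A *list* is a nonempty word of states without repetitions. An *offer* at a list $\ell$ is a word of moves whose positions are marked *old* or *new*. Each move is understood to record its state. The old positions hold one move for each entry of $\ell$, in order. The new positions are governed by the setting.

- In the ν-setting they precede the old positions and hold moves of distinct initial states. Whenever $Y_j$ occurs in the offer, some new position holds a move of the initial state of $\mathbb D_j$.
- In the μ-setting a new position stands immediately after each old position whose move contains $Y$, and nowhere else. It holds a move of $q_0$.

There are finitely many offers.

**Steps.** The *box direction* of an offer for agent $i$ is the word formed by the states $\beta_i$ of its moves. A *diamond direction* arises from it by replacing the entry at one position with a member of the set $\delta_i$ at that position. A *selection* is a nonempty set of positions on which the direction has no repetitions. The *full* selection takes the rightmost occurrence of each state.

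A *step* consists of a list, an offer at it, an agent, a direction and a selection. Its *target* is the list of selected entries. It is *full* if its selection is full. Steps are *consecutive* if each starts at the target of the previous one.

**Threads.** In a sequence of consecutive steps, a *thread* begins at an entry of the first list or at a new position. It passes from a list entry to the corresponding old position, and from a selected position to the corresponding entry of the next list. It ends at an unselected position. In the μ-setting, a thread beginning at a new position is an *offspring* of the thread immediately to its left.

An infinite sequence of consecutive steps is *good* if no thread carries a μ-sequence and, in the μ-setting, there is no infinite chain of successive offspring. Goodness is unaffected by deleting a prefix.

A nondeterministic Büchi automaton can guess an offending thread or chain. So the set of infinite words of steps that have a good suffix is ω-regular. Every ω-regular language is recognized by a deterministic parity automaton [8]. Fix such an automaton $\mathbb M$, which accepts when the highest recurring priority is even. We may assume that all its states are reachable and that each records the last step read, if any. Since the language is prefix-independent, $\mathbb M$ recognizes it from every state. We call its states *memories*.

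**The list automaton.** The automaton $\mathbb L$ has states $(\ell,\sigma)$, where $\ell$ is a list and $\sigma$ a memory. The rank is the priority of $\sigma$, and the type is μ exactly when this is odd. The initial state is $(q_0,\sigma_0)$, where $\sigma_0$ is initial in $\mathbb M$. For each offer $o$ at $\ell$, the state $(\ell,\sigma)$ has one move, namely the conjunction of:

- the letters from $\Lambda$ occurring in $o$;
- $\Box_i(\ell',\sigma')$ for each full step with offer $o$, agent $i$ and the box direction;
- $\Diamond_i(\ell',\sigma')$ for each full step with offer $o$, agent $i$ and a diamond direction.

Here $\ell'$ is the target of the step, and $\sigma'$ is the memory reached from $\sigma$ by reading the step.

A run of $\mathbb L$ gives an offer at each node and a full step along each edge. Every diamond direction is taken by some child, and every infinite branch is good.

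A position of the offer at $v$ *induces* a position at every node below $v$, as follows. Along an edge, take the entry $q$ of the direction at the current position, and go to the old position belonging to $q$ in the next offer. If the current position is not selected, this is a *jump* to a thread further right. The moves at the induced positions form a labelling that satisfies (R2), and (R1) for the letters in $\Lambda$. It satisfies (R3) on every branch with finitely many jumps.

**Lemma 15 (Greatest fixed points).** *In the ν-setting:*

1. *If $\mathbb L$ accepts at $w$, then the letters $Y_j$ can be interpreted so that $w\in Y_1$ and each $\mathbb D_j$ accepts at all nodes of $Y_j$.*
2. *For $e\ll e'$ and all $\alpha$: if $\vdash_z\alpha(Y_j)\to\mathbb D_j^e\alpha$ for all $j$, then $\vdash_z\alpha(Y_1)\to\mathbb L^{e'}\alpha$.*

*Proof.* 1. Let $Y_j$ consist of the nodes whose offer contains a move of the initial state of $\mathbb D_j$. The labelling induced by such a move satisfies (R1). New positions appear on the left, so the number of positions to the right of the induced one never increases along a branch. It decreases at each jump. Hence (R3) holds too.

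2. We build a token graph from the states $(\ell,\sigma)$. There is a *right token* at $(\ell,\sigma)$ in $\overline{\mathbb L^{e'}\alpha}$. For each entry $q$ of $\ell$ there is a *left token* at $q$ in the appropriate $\mathbb D^e_j\alpha$. All tokens are active. Each full step from $\ell$ gives an edge to $(\ell',\sigma')$. The right token and the tokens at selected old positions continue, and selected new positions receive new tokens.

Let $n$ be the number of nodes and $m$ the maximal length of an offer. We require $e'-e>2n+m$.

*(Local).* By propositional case distinction, fix one move for each left token. Suppose a chosen move contains some $Y_j$ for which no new move has yet been chosen. Use the hypothesis and the fixed point axiom to distinguish further cases, each adding a move of the initial state of $\mathbb D_j^e\alpha$ under the exact refinement. After at most $r$ rounds we have an offer $o$.

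The right token's form has a conjunct for $o$. This conjunct is a disjunction, and we refute each of its disjuncts together with the chosen moves.

- A negated letter contradicts one of the moves.
- A diamond belongs to a step with a box direction. Combine it with the corresponding box from each move.
- A box belongs to a step with a diamond direction. Combine it with the diamond at the replaced position and the boxes at the other positions.

In the last two cases, the formulae under these modalities together imply $\Gamma_{v'}\theta$ for the successor $v'$ given by the step. Lemma 10 and (Gap) finish the refutation.

*(Global).* An infinite path gives consecutive steps. If they are good, $\mathbb M$ accepts, so the right token follows a μ-sequence in the negated system. Otherwise some thread carries a μ-sequence, and one left token follows that thread.

Lemma 12 at the initial state gives $\vdash_z\mathbb D_1^e\alpha\to\mathbb L^{e'}\alpha$. ∎

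The next lemma is the central one. In its second part, the same formula $B$, with the same terms, appears on both sides of the first implication.

**Lemma 16 (Least fixed points).** *In the μ-setting:*

1. *Suppose $Y$ is interpreted by a set containing every node at which $\mathbb D$ accepts. If $\mathbb L$ accepts at $w$, then $w\in Y$.*
2. *For $e\ll e'$ and all values $\alpha$ for $\Lambda$, there is a formula $B$ such that*
$$\vdash_z\mathbb D^e\alpha[Y:=B]\to B\qquad\text{and}\qquad\vdash_zB\to\mathbb L^{e'}\alpha.$$

*Proof.* 1. Fix a run of $\mathbb L$ from $w$. On any infinite branch, the threads form a well-founded tree under the offspring relation. Order the offspring of each thread by time of birth, and take the Kleene–Brouwer well-ordering. Thus $\tau'<\tau$ if $\tau'$ is a proper descendant of $\tau$, or if their lines of descent separate and that of $\tau'$ passes through the older offspring.

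In every offer on the branch, the threads decrease from left to right. This follows by induction on time: a newborn thread is smaller than its parent and larger than every previously born thread that is smaller than its parent. Hence jumps go down in a well-ordering, and all induced labellings satisfy (R3).

Call a position at a node $v$ *failing* if it holds a move of $q_0$ and $v\notin Y$. Its induced labelling is not a run of $\mathbb D$. So at some $v'\notin Y$, the induced move contains $Y$. The node $v'$ is strictly below $v$, by the assumption on $q_0$. The next position to the right at $v'$ is then failing.

If $w\notin Y$, we can repeat this forever, starting at $w$. We obtain one infinite branch with an infinite descending sequence of threads, which is impossible.

2. We define a scheme $\mathbb H$ with three kinds of variables. The form of $\mathsf{go}(\ell,\sigma)$ is defined like that of $(\ell,\sigma)$ in $\mathbb L$, with two changes: it has conjuncts for *all* steps, full or not, and they lead to $\mathsf{in}(\ell',\sigma')$. Its rank and type are those of $(\ell,\sigma)$. The other equations are

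$$\mathsf{in}(\ell,\sigma)=_\nu\mathsf{go}(\ell,\sigma)\vee\mathsf{reset}(\ell),\qquad\mathsf{reset}(\ell)=_\mu\bigvee_\sigma\mathsf{go}(\ell,\sigma).$$

The $\mathsf{in}$-variables have rank $0$, and the $\mathsf{reset}$-variables have a rank above all others.

Give the letters the values $\alpha$. Give the modalities in the disjunct for an offer $o$ the grade

$$e+c\,|o|,\tag{2}$$

where $|o|$ is the length of $o$ and $c$ is a constant fixed below. We also write $\mathbb H$ for this graded system, and we put $B=\mathbb H.\mathsf{reset}(q_0)$. The fixed point axiom gives

$$\vdash_z\mathbb H.\mathsf{in}(\ell,\sigma)\leftrightarrow\mathbb H.\mathsf{reset}(\ell)\quad\text{for all }\ell,\sigma.\tag{3}$$

We use two token graphs, whose shapes do not depend on $c,e,e',N$ or $\alpha$. Let $n$ bound their sizes, and let $m$ be the maximal length of an offer. Put $c=2n+m+1$ and require $e'\ge e+c(m+1)$.

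**The first implication.** A node has a right token at a variable of $\bar{\mathbb H}$ with some list $\ell$. It also has a decomposition of $\ell$ into nonempty consecutive *blocks*. Each block has a left token at a variable of $\mathbb H$ whose list is that block. As an exception, the first block may be a single state $q$ whose token, the *leader*, sits at $q$ in $\mathbb D^e\alpha[Y:=B]$.

We start with the leader at $q_0$ and the right token at $\mathsf{in}(q_0,\sigma_0)$. Successors are generated by the first applicable case below, and we check (Local) in each case.

**Case 1: one block and no leader.** Both tokens rest, and there are no successors. Such a node can only be reached through Case 3, so the tokens sit at $\mathsf{in}(\ell,\sigma)$ and $\mathsf{in}(\ell,\sigma')$ for some memories. By (3), their exact formulae contradict each other. So do any refinements of them.

**Case 2: some token sits at an $\mathsf{in}$- or $\mathsf{reset}$-variable.** One such token is active, and all others rest and stay where they are. A left token has one successor for each disjunct of its form. The right token moves from $\mathsf{in}(\ell,\sigma)$ to its conjunct $\mathsf{go}(\ell,\sigma)$, so it never resets. Here (Local) is propositional.

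**Case 3: otherwise.** All tokens are active. Fix a disjunct for each left token: a move for the leader and an offer for each other token. If the leader's move contains $Y$, it has $B$ as a conjunct. Unfolding $B$ twice, we then also fix a memory and an offer at the list $q_0$. This offer is a single move. We assign it to a new token immediately after the leader and mark its position as new.

These *pieces* concatenate to an offer $o$ at $\ell$. A step with offer $o$ restricts to a step for each $\mathbb H$-piece that meets its selection. For every choice of pieces and every such step, we add the following successor. The right token moves to the $\mathsf{in}$-variable given by the step. Tokens whose pieces miss the selection disappear. The remaining $\mathbb H$-tokens move according to their restricted steps, and a remaining leader moves to its entry of the direction.

As in Lemma 15, consider a disjunct of the right token's conjunct for $o$. Negated letters are refuted immediately. A modal disjunct belongs to a step. Since $\mathbb H$ has conjuncts for all selections, each surviving piece supplies the modality needed for the successor. This is a box, except that the piece containing the replaced position of a diamond direction supplies a diamond. If that piece misses the selection, take any of its diamonds for the same agent.

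We thus have one diamond and at most $m$ boxes, whose bodies together imply $\Gamma_{v'}\theta$. Because we are not in Case 1, *every $\mathbb H$-piece is strictly shorter than $o$*. By (2), all left modalities, including the leader's, have grade at most $e+c|o|-c$ before raising. The right modality has grade $N-(e+c|o|)$. Hence (Gap) and Lemma 10 give (Local).

For (Global), note that Case 2 can occur only finitely many times in a row. An infinite path therefore gives an infinite sequence of consecutive steps. If it is good, the right token follows a μ-sequence in $\bar{\mathbb H}$. If the leader's thread carries a μ-sequence, the leader satisfies (Global).

In the remaining case, the offending thread, or a tail of the offending chain of offspring, lies in the pieces of a single $\mathbb H$-token. This is because every thread other than the leader's stays with its token, and so do its offspring. That token is present from some point on, and its own sequence of steps is not good. Either it resets infinitely often, or it eventually follows a run of $\mathbb M$, which must reject. In both cases it follows a μ-sequence.

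Lemma 12 at the starting node, together with (3), proves the first implication.

**The second implication.** Use one left token in $\mathbb H$ and one right token in $\overline{\mathbb L^{e'}\alpha}$, always with the same list. They start at $\mathsf{reset}(q_0)$ and $(q_0,\sigma_0)$. Until the left token reaches a $\mathsf{go}$-variable, it moves alone as in Case 2. Then both tokens are active and follow the same full step, with one successor for each such step.

(Local) is checked as in Case 3 with a single piece. This time (Gap) applies because all grades of $\mathbb H$ are at most $e'-c$. If the steps on an infinite path are good, the right token satisfies (Global). Otherwise the left token does, as shown above. Lemma 12 completes the proof. ∎

**Theorem 17.** *Every expression $F[\mathbb A]$ is covered by an automaton over the same letters.*

*Proof.* We use induction on the number of variables of $\mathbb A$, for all forms and all finite sets of letters.

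**No variables.** For each subform $G$ of $F$, introduce a letter $Y_G$ with value $G^e\alpha$. For each set $\lambda$ of letters, let $p_\lambda$ be a ν-state with a single move, having letters $\lambda$, no diamonds, and all boxes leading to $p_\varnothing$. The automaton $\mathbb D_G$ consists of these states and an initial ν-state with the following moves. Unless stated otherwise, a move has no letters or diamonds, and its boxes lead to $p_\varnothing$.

- For $\bot$ there is no move, and for $\top$ there is one. For a letter there is one move containing that letter.
- For $K\wedge K'$ there is one move containing $Y_K$ and $Y_{K'}$. For $K\vee K'$ there are two moves, containing $Y_K$ and $Y_{K'}$ respectively.
- For $\Diamond_iK$ there is one move with $\delta_i=\{p_{\{Y_K\}}\}$.
- For $G=\Box_iK$ there is one move. It has $\beta_i=p_{\{Y_K,Y_G\}}$ if $i$ is transitive and $\beta_i=p_{\{Y_K\}}$ otherwise. It contains $Y_K$ if $i$ is reflexive.

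Give these automata grade $e_1$, where $e\ll e_1\ll e'$. The formula at $p_\varnothing$ is provable: apply Lemma 12 to a single loop with one active token in the negated system, using Lemma 10 with $m=0$. Consequently, the values of the letters in $\lambda$ together imply the formula at $p_\lambda$.

It follows by Lemma 10 that each $G^e\alpha$ provably implies the formula of $\mathbb D_G$. For boxes we also use, where appropriate, reflexivity and the consequence $\Box_i^eA\to\Box_i^{e+1}\Box_i^eA$ of inspection.

Apply Lemma 15 with $Y_1=Y_F$. Its second part gives the required implication. In the interpretation supplied by its first part, induction on $G$ shows that $G$ holds throughout $Y_G$. For a transitive box, this uses the fact that $Y_K$ and $Y_G$ propagate along all $i$-edges. So the list automaton covers $F$.

**Induction step.** Let $X$ have maximal rank, and let $\mathbb B$ be obtained by deleting its equation and treating $X$ as a letter. For each form $G$, let $\mathbb D_G$ cover $G[\mathbb B]$. Put $\mathbb S=\mathbb A^e\alpha$. Lemma 13 and the induction hypothesis give

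$$\vdash_zG[\mathbb A]^e\alpha\to\mathbb D_G^{e_1}\alpha[X:=\mathbb S.X]\qquad\text{for }e\ll e_1.\tag{4}$$

We first cover $\mathbb A.X$. Write $\mathbb D$ for $\mathbb D_{F_X}$.

**Case $X$ has type ν.** Apply Lemma 15 to $\mathbb D$ with $Y_1=X$. The hypothesis of its second part follows from (4) and the fixed point axiom. Its first part places every accepting node in a post-fixed point of $S\mapsto\|F_X[\mathbb B]\|_{X:=S}$, and hence in $\|\mathbb A.X\|$.

**Case $X$ has type μ.** Extend $\mathbb D$ to $\mathbb D_0$ by a fresh initial state. Its moves are those moves of the old initial state that do not contain $X$. Apply Lemma 16 to $\mathbb D_0$ with $Y=X$, obtaining $\mathbb L$.

Interpret $X$ as $\|\mathbb A.X\|$. Wherever $\mathbb D_0$ accepts, so does $\mathbb D$, and hence $X$ holds. By Lemma 16.1, $\mathbb A.X$ holds wherever $\mathbb L$ accepts.

For the implication, take $e\ll e_1\ll e_2\ll e'$. Let $B$ be supplied by Lemma 16.2 for $e_2$ and $e'$, and put $\alpha'=\alpha[X:=B]$. Let $\mathbb S'$ be the step system of $\mathbb S$ for $X$ and $B$, with the graded forms $F_Y^{+1}$. Then each formula in the chain

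$$F_X^{+1}[\mathbb S'],\qquad\mathbb D^{e_1}\alpha',\qquad B\vee\mathbb D_0^{e_2}\alpha',\qquad B$$

provably implies the next. The first implication uses Lemma 13, deleting the conjuncts $\mathbb S.Y$ and replacing $X$ by the letter with value $B$, followed by the induction hypothesis. For the second, unfold the initial state. A move containing $X$ implies $B$, and every other move is carried into $\mathbb D_0$ by Lemma 13. The third is Lemma 16.2.

The rule for $z$ and μ-induction now give $\mathbb S.X\to B$. Since $\vdash_zB\to\mathbb L^{e'}\alpha$, the automaton $\mathbb L$ covers $\mathbb A.X$.

Finally, let $F$ be arbitrary. Apply Lemma 15 to $\mathbb D_F$ and the automaton covering $\mathbb A.X$. Take a fresh letter $Y_1$ with value $F[\mathbb A]^e\alpha$, and take $Y_2=X$ with value $\mathbb S.X$. The hypotheses of the second part hold at grade $e_1$, by (4) and covering. The first part gives a set $S\subseteq\|\mathbb A.X\|$ such that the accepting node lies in $\|F[\mathbb B]\|_{X:=S}$. By monotonicity, that node satisfies $F[\mathbb A]$. ∎

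## 7 Forgetful Projection and Realization

A *formula of the μ-calculus* is an expression $\mathbb A.X$ whose letters are literals $P,\bar P$, with their usual meaning. It is *valid* if it holds throughout every Kripke model for the given types of agents.

This includes all sentences in the usual binder notation, written in negation normal form. Give each binder its own variable and equation, rank outer binders higher, and add one equation for the whole sentence. No modal occurrence is duplicated or lost in this translation.

A *realization* replaces each occurrence of $\Box_i$ by some $[t]_i$ and each occurrence of $\Diamond_i$ by some $\langle t\rangle_i$. The original formula is its *forgetful projection*. Diamonds are the negative occurrences of boxes, so a realization is *normal* if the diamonds receive pairwise distinct proof variables.

**Lemma 18.** *If a realization of $\varphi$ is a theorem of $\mathsf J^\mu_h$, then $\varphi$ is valid.*

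*Proof.* Given a Kripke model, let every $\mathcal E_w(t)$ contain all formulae. The evidence tests in the game then have no effect. Apply Theorem 7. ∎

**Theorem 19 (Realization).** *Let each agent have type K, T, K4 or S4. A formula $\varphi$ of the μ-calculus is valid if and only if it has a normal realization that is a theorem of $\mathsf J^\mu_h$. The realization can be chosen so that all boxes of agent $i$ receive the same term, whose only proof variables are those assigned to the diamonds of agent $i$.*

*Proof.* One direction is Lemma 18. For the other, let $\varphi$ be valid, and let $\psi=\bar\varphi$ be its dual. By Theorem 17, some automaton $\mathbb D$ covers $\psi$.

Consider the following parity game, played from the initial state of $\mathbb D$. At a state, Builder chooses a move containing no complementary literals. Her opponent chooses an agent $i$ and a state in the set $\delta_i$ of that move. A player who cannot move loses, and Builder loses an infinite play exactly when it is a μ-sequence.

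A winning strategy for Builder would unfold into a tree carrying a run of $\mathbb D$, with $P$ true exactly at the nodes whose move contains $P$. The root would satisfy $\psi$, which is impossible. So her opponent has a positional winning strategy.

Form a token graph on the states reachable under this strategy. It has one active token in $\mathbb D^{e'}\alpha$, where $\alpha$ maps each literal to itself. The successors of a state are the opponent's replies to its consistent moves. (Global) holds because the strategy wins. For (Local), each move either contains complementary literals or has a diamond with a refutable body, to which Lemma 10 applies. Thus $\mathbb D^{e'}\alpha$ is refutable, provided $N-e'$ exceeds the number of states.

Let $\psi$ have $n$ variables. Choose $e\ge2n+2$, and then choose $e'$ and $N$ large enough for the covering implication and the preceding refutation. Let $T^i_0$ consist of ${\downarrow_i}z$ and a separate proof variable for each box of agent $i$ in $\psi$.

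Let $\psi^r$ give each box its own variable and each diamond of agent $i$ the term $t^i_N$. All its modalities have grade $0$. By Lemma 13 and covering,

$$\vdash_z\psi^r\to\psi^e\alpha\qquad\text{and}\qquad\vdash_z\psi^e\alpha\to\mathbb D^{e'}\alpha.$$

Hence $\vdash_z\overline{\psi^r}$. Lemma 3 supplies a ground term $g$ with $\vdash\overline{\psi^r}(z/g)$. This is a normal realization of $\varphi$ in which every box of agent $i$ carries $t^i_N(z/g)$. ∎

## 8 Coordinated Attack

In [4], explicit induction shows that a simultaneous attack by generals $G$ and $H$ requires common knowledge evidence that a message was delivered. Halpern and Moses [9] observed that weaker coordination corresponds to weaker fixed points. We consider a branching-time version of their eventual common knowledge.

Let $G$ and $H$ have type S4, and represent one step of time by a further agent $0$ of type K. Let $\mathit{att}$ say that the attack has begun and $\mathit{del}$ that the message has been delivered. For $i\in\{G,H\}$, consider

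$$Z_i=_\mu\Box_i\mathit{att}\vee\Box_0Z_i,\qquad Y_i=_\mu\Box_i(\mathit{del}\wedge X)\vee\Box_0Y_i,\qquad X=_\nu Y_G\wedge Y_H,$$

where $X$ has the highest rank. Then $Z_i$ says that general $i$ learns of the attack on every infinite execution, and $X$ expresses eventual common knowledge of delivery.

Let $\mathsf C A$ abbreviate $\nu U.(A\wedge\Box_0U\wedge\Box_GU\wedge\Box_HU)$. The formula

$$\mathit{att}\wedge\mathsf C(\mathit{att}\to\mathit{del}\wedge Z_G\wedge Z_H)\ \to\ X$$

is valid, because its antecedent is a post-fixed point of the operator defining $X$.

By Theorem 19, we may put distinct proof variables on all boxes in the antecedent and derive the conclusion with equations

$$Y_i=_\mu[t_i]_i(\mathit{del}\wedge X)\vee[t_0]_0Y_i.$$

Each general's term is built from his own assumed evidence and ground terms. The same finite term serves in every round, although there are infinitely many rounds and no bound on their duration.

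## 9 Conclusions

Common knowledge evidence, together with one transport operation, supports a normal realization of the whole modal μ-calculus over K, T, K4 and S4. The proof gives a finite bound on the growth of evidence through arbitrarily nested inductions, and Corollary 8 shows that the terms still measure the reasoning behind them.

Our derivations use auxiliary fixed points and the maximal constant specification. We therefore make no claim about realization within the original system of [4] or the system of [7]. We have also proved only soundness for evidence models, and their completeness is a natural next question.

Two further problems remain. Repeated determinization makes our terms very large, and we do not know whether elementary size is enough. Agents with negative introspection, in particular S5 agents, pass information towards the root of a tree, which our automata cannot do. Does Theorem 19 extend to them?
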